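# Clock synchronization through relays: when do optimal controls chatter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Manita's problem of energy-saving clock synchronization, the optimal control has at most two switchings. We ask whether infinitely many can appear when the time signal passes through relays, with all links driven by one bounded intensity. Each network has an explicit integer $q$, the local order of its singular arcs. We prove that all optimal controls have finitely many arcs unless $q\ge3$ and the nearest client whose error is penalized is exactly two hops from the server. For networks whose delay kernel has a positive Fourier transform, chattering occurs for some data if and only if $q\ge3$. For every $q\ge3$ we give a tree on which all optimal controls chatter, from every initial state, if the horizon is long and the power bound exceeds the singular intensity. One example is the binary tree of depth three whose first level serves only as relays.

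## 1. Model

L. Manita [1] studied the trade-off between energy and clock error for a server that reaches every client directly. Her optimal controls have at most three arcs, one of which may be singular of order one. In many sensor networks the signal has to be forwarded. We ask whether forwarding can produce singular arcs of higher order and the Fuller phenomenon [2], that is, an accumulation of switchings.

Classical junction theory associates chattering with even order [3], although Lewis [4] showed that this rule can fail when order is defined locally along the arc. In our model order two never chatters, while every higher order can. The mechanism in order three is the one Robbins [5] found for a third-order state constraint.

The network has a server $0$ and clients $1,\dots,N$, with clock readings $X_j(t)$.

1) The server clock is exact: $dX_0=v\,dt$.

2) Between messages, $dX_j=v\,dt+\sigma\,dW_j$, with independent Wiener processes $W_j$.

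3) Messages from node $i$ to client $j\ne i$ form independent Poisson flows of intensity $c_{ij}u(t)$, where $c_{ij}\ge0$. On reception, $X_j$ is replaced by $X_i$. Every client is reachable from the server along links with $c_{ij}>0$.

Put $R_j=\mathsf E(X_j-X_0)^2$. Then $\dot R_j=\sigma^2+u\sum_i c_{ij}(R_i-R_j)$, with $R_0\equiv0$. For constant rates, equations of this type describe the mean age of information [6]. In vector form,
$$\dot R=uQR+\sigma^2\mathbf 1 ,\qquad Q_{ji}=c_{ij}\ \ (i\neq j),\qquad Q_{jj}=-\sum_{i\ne j} c_{ij},\tag{1}$$
where the last sum includes $i=0$. The matrix $Q$ generates a Markov chain absorbed at the server, so its eigenvalues have negative real parts.

## 2. Optimal control problem

Fix a row $w\ge0$ of weights with $w\mathbf 1=1$. A client of weight zero is a pure relay. For $\alpha,\beta>0$ consider
$$J=\int_0^T(\alpha\,wR+\beta u)\,dt\to\inf,\qquad R(0)=R^0\ge0,\qquad 0\le u(t)\le u_1, \tag{2}$$
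subject to (1). The problem of [1] is the scalar case $Q=-1$, with a rescaled noise.

Define the *delay kernel* $K$ and its Fourier transform by
$$G(x)=we^{Qx}\mathbf 1,\qquad K(x)=G(|x|),\qquad \hat K(\omega)=2\int_0^\infty G(x)\cos\omega x\,dx .$$
Put $K_0=\hat K(0)>0$. The constant intensity with the least stationary cost, and its stationary state, are
$$u_s=\sqrt{\frac{\alpha\sigma^2K_0}{2\beta}},\qquad R_s=\frac{\sigma^2}{u_s}(-Q)^{-1}\mathbf 1 .$$
Let $d$ be the least number of hops from the server to a client of positive weight. Since $G$ is the survival function of the absorption time, $1-G(x)\sim cx^d$ as $x\to0$, with $c>0$.

A *pause* is an interval with $u=0$, and a *burst* is one with $u=u_1$. By a *singular arc* we mean an interval on which $u$ is analytic and $0<u<u_1$. A control is *regular* if it consists of finitely many arcs of these three kinds. It *chatters* at $t_*$ if an infinite alternating sequence of pauses and bursts accumulates at $t_*$.

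After rescaling $R$, $J$ and $\beta$, we assume $\alpha=\sigma=1$. We write $D=d/dx$. The letters $c,C$ denote positive constants that may change from line to line.

## 3. Existence of solution and change of variable

Put $U(t)=\int_0^tu$ and $L=U(T)$. Let $\mu$ be the image of Lebesgue measure on $[0,T]$ under $U$. Solving (1) gives
$$J=\int g\,d\mu+\tfrac12I(\mu)+\beta L,\qquad g(x)=we^{Qx}R^0,\qquad I(\mu)=\iint K(x-x')\,d\mu\,d\mu. \tag{3}$$
Put $b=1/u_1$. The measures that arise are exactly those of mass $T$ on $[0,L]$ of the form
$$\mu=b\,dx+\nu,\qquad \nu\ge0 ,$$
because $U$ can be recovered as the quantile function of $\mu$.

Atoms of $\nu$ correspond to pauses, and their masses are the durations. Gaps in $S=\operatorname{supp}\nu$ correspond to bursts. A positive analytic density $f$ of $\nu$ gives a singular arc with $u=1/(b+f(U))$. The cases $L=0$ and $\nu=0$ give constant controls and are set aside.

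**Lemma 1.** *An optimal control exists. For any optimal control put*
$$\lambda=\min_{[0,L]}(g+K*\mu),\qquad y=g+K*\mu-\lambda .$$
*Then $y\ge0$ on $[0,L]$ and $y=0$ on $S$. Moreover, $I(\eta)\ge0$ for every signed measure $\eta$ of total mass zero carried by finitely many points of $S$.*

*Proof.* The admissible functions $U$ form a compact subset of $C[0,T]$, on which $J$ is continuous. This gives existence.

Now keep $L$ fixed. If $y>0$ at a point of $S$, moving a little mass from its neighbourhood to a zero of $y$ lowers (3). Hence $y=0$ on $S$.

Finally, replace each unit point mass in $\eta$ by the normalized restriction of $\nu$ to a small neighbourhood of that point. Small multiples of the resulting measure are admissible variations with zero first variation. Their second variation is therefore nonnegative. Let the neighbourhoods shrink. $\square$

## 4. Switching function and the order of singular arcs

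Let $P$ be the monic polynomial of least degree with $wP(Q)=0$, and let $n=\deg P$. The functions $we^{Qx}z$, $z\in\mathbb R^N$, fill the $n$-dimensional space $V=\ker P(D)$. Define
$$q=\min\{k\ge1:\ G^{(2k-1)}(0)\ne0\},\qquad \kappa=2(-1)^qG^{(2q-1)}(0).$$

**Lemma 2.** *We have $q\le n$. There is an even polynomial $B$ of degree $2(n-q)$ such that*
$$\hat K(\omega)=\frac{B(i\omega)}{P(i\omega)P(-i\omega)},\qquad \hat K(\omega)\sim\kappa\,\omega^{-2q}\quad(\omega\to\infty).\tag{4}$$
*The function $y$ is of class $C^{2q-2}$, its next derivative has bounded variation, and on $(0,L)$*
$$(-1)^qy^{(2q)}=\kappa\nu-F,\qquad F=-\kappa b-(-1)^qg^{(2q)}-K_1*\mu. \tag{5}$$
*Here $K_1(x)=(-1)^qG^{(2q)}(|x|)$, so $F$ is continuous.*

*Proof.* The Laplace transform of $G$ is a strictly proper fraction with denominator $P$. This gives the first formula in (4), with $B$ even and $B(0)\ne0$. If the first $n$ odd derivatives of $G$ vanished at zero, then $\hat K=o(\omega^{-2n})$, forcing $B=0$. So $q\le n$. Differentiation gives
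$$(-1)^qK^{(2q)}=\kappa\delta_0+K_1,\tag{6}$$
which implies the remaining assertions. $\square$

To interpret $q$, introduce the adjoint row and the switching function of the maximum principle:
$$\psi(t)=-\int_t^Twe^{Q(U(s)-U(t))}ds,\qquad H_1=-\beta+\psi QR .$$
The derivative of $J$ with respect to $u(t)$ is $-H_1(t)$, so $H_1=0$ on optimal singular arcs. For $\Phi_k=wQ^kR-\psi(-Q)^k\mathbf 1$ one finds
$$\dot H_1=\Phi_1,\qquad \dot\Phi_k=u\Phi_{k+1}\quad(k<2q-1),\qquad \dot\Phi_{2q-1}=u\Phi_{2q}+(-1)^q\kappa .$$
Thus the singular control is determined at the $2q$-th differentiation, and the generalized Legendre–Clebsch condition reads $\kappa>0$.

The number $q$ is the *local* order in the sense of [4]. For $q\ge2$, the coefficient $\Phi_2$ of $u$ in $\ddot H_1$ vanishes on the arc but not in a neighbourhood of it. For this reason the parity rule of [3] does not apply.

## 5. Singular arcs on long horizons

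We first show that $y$ vanishes exactly on long intervals. The next lemma uses the energy method for compact supports, as in Bernis [7].

**Lemma 3.** *Suppose $F\ge c>0$ on an interval $\Delta\subset[0,L]$, and put $E=\int_\Delta\big((y^{(q)})^2+y\big)$. Then $y=0$ at all points of $\Delta$ farther than $CE^{1/(2q+1)}$ from its ends. The constant $C$ depends only on $q$ and $c$.*

*Proof.* Put $\delta=E^{1/(2q+1)}$. We may assume $0<2\delta<|\Delta|$. Remove a piece of length $\delta$ from each end of $\Delta$, and let $E'$ be the same integral over the remaining interval. On each removed piece, interpolation gives, for $j<q$,
$$\delta^{j-q}\|y^{(j)}\|_2\le C\big(\|y^{(q)}\|_2+\delta^{-q-1/2}\|y\|_1\big)\le C(E-E')^{1/2}.$$

Take a cutoff $\chi\ge0$ supported in $\Delta$, equal to $1$ on the remaining interval, with $|\chi^{(j)}|\le C\delta^{-j}$. Multiply (5) by $\chi y$ and integrate by parts $q$ times. Since $y\nu=0$, we get $E'\le C(E-E')$. Thus $E'\le\theta E$ with $\theta=\theta(q,c)<1$.

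Repeat the construction on the remaining interval. The integrals tend to zero, and the removed lengths add up to at most $CE^{1/(2q+1)}$. $\square$

Put $\rho=\lambda/K_0$ and $\rho_s=1/u_s$.

**Lemma 4.** *Let $\hat K>0$ on $\mathbb R$, let $u_1>u_s$, and let $R^0$ range over a bounded set. As $T\to\infty$, uniformly over optimal controls, $T/L\to\rho_s$ and $\rho\to\rho_s$. For large $T$, the mass of $\mu$ on unit intervals is uniformly bounded. Moreover, there is $C_0$ such that $y=0$ on $[C_0,L-C_0]$ and $\nu$ has a positive analytic density there.*

*Proof.* **1. The length $L$.** Apply the Cauchy–Schwarz inequality for $I$ to $\mu$ and Lebesgue measure on $[-\sqrt T,L+\sqrt T]$. This gives
$$I(\mu)\ge(1-o(1))\frac{K_0T^2}{L+2\sqrt T}.$$
Since $K_0=2\beta u_s^2$, comparison with the control $u\equiv u_s$ yields
$$(1-o(1))\frac{u_s^2T^2}{L+2\sqrt T}+L\le 2u_sT+O(1).$$
Hence $\tau:=T/L\to\rho_s>b$.

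**2. Uniform bounds.** Comparing $\mu$ with $\mu_0=\tau\mathbf 1_{[0,L]}dx$ in (3), we obtain $\lambda T\le\int g\,d\mu+I(\mu)\le CL$. So $\lambda\le C$. At points of $S$ we have $K*\nu\le\lambda$, and $K\ge G(1)>0$ on $[-1,1]$. Thus $\mu$ has bounded mass on unit intervals.

Put $\eta=\mu-\mu_0$, a measure of total mass zero. On $[0,L]$,
$$y=K*\eta+e+K_0\tau-\lambda,\qquad |e(x)|\le C\exp(-c\min(x,L-x)).$$
Integrating against $\eta$ gives
$$-(\tau-b)\int_0^Ly=I(\eta)+\int e\,d\eta\ge-C .$$
So $\int_0^Ly\le C$. Next integrate the same formula against $dx$. The function $K*\mathbf 1_{[0,L]}-K_0$ obeys the same bound as $e$, so $L|K_0\tau-\lambda|\le C$. Therefore $\rho\to\rho_s$.

**3. Two intervals of zeros.** By (4), $\kappa>0$, and the operator with symbol $1/\hat K$ has the form
$$\mathcal Ay=\kappa^{-1}(-1)^qy^{(2q)}+\sum_{j<q}a_jy^{(2j)}+p*y,\qquad |p(x)|\le Ce^{-c|x|}.$$
Cut off $g$ smoothly on $[-1,0]$ and define $y$ on all of $\mathbb R$ by its formula. Then $y,\dots,y^{(2q-1)}$ are uniformly bounded. On $(0,L)$,
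$$\mathcal Ay=\nu-(\rho-b)+\mathcal Ag,\qquad|\mathcal Ag(x)|\le Ce^{-cx}.\tag{7}$$

Choose $\varepsilon$ small and $\ell$ large, independently of $T$. By step 2, there is $C_0$ such that each of $[\ell,C_0]$ and $[L-C_0,L-\ell]$ contains an interval of length $4\ell$ on which $\int y\le\varepsilon$.

On these two intervals, $y,\dots,y^{(2q-2)}$ are small by interpolation. On their middle halves, $p*y$ and $\mathcal Ag$ are also small. Comparing (5) with (7) gives $F\ge\kappa(\rho_s-b)/2$ on the middle halves. Lemma 3 applies there with $E\le C\ell$. For large $\ell$, it shows that $y$ vanishes within distance $\ell/2$ of the two centres $x_1,x_2$.

**4. The interval between them.** Let $z=y\mathbf 1_{[x_1,x_2]}$. On $(x_1,x_2)$,
$$\mathcal Az=\mathcal Ay-p*(y-z)=\nu-(\rho-b)+O(e^{-c\ell}).$$
Since $1/\hat K>0$ and $z\nu=0$,
$$0\le\langle\mathcal Az,z\rangle\le-\tfrac12(\rho-b)\int z.$$
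Thus $z=0$, and $\nu$ has density $\rho-b+O(e^{-c\ell})>0$ on $(x_1,x_2)$.

Finally, (4) implies
$$P(D)P(-D)y=B(D)\mu-P(0)^2\lambda\quad\text{on }(0,L).\tag{8}$$
So the density is analytic on every open interval where $y=0$. $\square$

## 6. Junctions with a singular arc

**Lemma 5.** *Let $q\ge2$ and $\kappa>0$. Let $x_0\in(0,L)$ be an end of a maximal nondegenerate interval on which $y=0$. Let $\Delta$ be whichever of $(0,x_0)$ and $(x_0,L)$ is disjoint from that interval. Suppose that on $\Delta$ and near $x_0$*
$$\prod_{i=1}^q(\gamma_i^2-D^2)\,y=\kappa\nu-f,\tag{9}$$
*where $\gamma_i\ge0$ and $f$ is positive, bounded and continuous. Then one of the following holds.*

(i) *$S\cap\Delta$ is an infinite monotone sequence converging to $x_0$, and $\nu\{x_0\}=0$. Thus the control chatters at the junction.*

(ii) *$S\cap\Delta$ is empty. In this case $\nu\{x_0\}=0$ for odd $q$, and $\nu\{x_0\}>0$ for even $q$.*

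*Proof.* Suppose $S\cap\Delta$ accumulates at $a\ne x_0$. By Rolle's theorem, $y,\dots,y^{(2q-2)}$ vanish at $a$, as they do at $x_0$. Multiply (9) by $y$ and integrate between these points:
$$\sum_{j=0}^q a_j\int(y^{(j)})^2=-\int fy,\qquad a_j\ge0.\tag{10}$$
So $y=0$ between them, contrary to maximality.

If $S\cap\Delta$ is infinite, it therefore accumulates only at $x_0$. Zeros of $y^{(2q-2)}$ then accumulate at $x_0$ from both sides. Both one-sided limits of $y^{(2q-1)}$ must vanish, so $\nu\{x_0\}=0$. This is (i).

Suppose instead that $S\cap\Delta$ is finite. Use the distance $s$ from $x_0$ as coordinate, and put $m=\nu\{x_0\}$. Let $h$ be the convolution of the $2q$ functions $e^{\pm\gamma_is}\mathbf 1_{s>0}$. It is positive and log-concave for $s>0$, and $h(s)\sim s^{2q-1}/(2q-1)!$ at zero. Up to the first point of $S\cap\Delta$, equation (9) gives
$$(-1)^q\frac{y(s)}{h(s)}=\kappa m-\Theta(s),\qquad \Theta(s)=\int_0^s\frac{h(s-t)}{h(s)}f(t)\,dt .$$
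Here $\Theta(0+)=0$. Also $\Theta'>0$, because $h'/h$ is nonincreasing and tends to $+\infty$ at zero.

A first point of $S\cap\Delta$ would have $y=y'=0$, which contradicts $\Theta'>0$. Hence $S\cap\Delta$ is empty. The statements about $m$ follow from $y\ge0$. $\square$

## 7. Optimal solutions. Regular case

**Theorem 1.** *Unless*
$$d=2,\qquad q\ge3,\qquad\kappa>0$$
*all hold, every optimal control is regular, for all $R^0,T,u_1,\alpha,\beta,\sigma$. In particular, this is so whenever $q\le2$.*

*Proof.* If $d=1$, then $q=1$. So three cases suffice.

**1. The case $d\ge3$.** We use an argument of Carrillo, Figalli and Patacchini [8]. Put $\varphi=\sqrt{1-G}$. Since $I(\delta_x-\delta_{x'})=2\varphi(|x-x'|)^2$, Lemma 1 shows that $\varphi(|x-x'|)$ satisfies the triangle inequality on $S$.

But $\varphi(x)/x$ is strictly increasing near zero. Hence $\varphi(s+t)>\varphi(s)+\varphi(t)$ for small $s,t>0$. Short intervals therefore contain at most two points of $S$, and $S$ is finite.

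**2. The case $\kappa<0$.** Suppose an interval of length $\delta$ contains $q+1$ points of $S$. Let $M$ be the B-spline of degree $q-1$ with these knots. The measure $\eta=M^{(q)}$ is carried by the knots and has mass zero. By (6),
$$I(\eta)=\kappa\int M^2+\int M\,(K_1*M)\le\big(\kappa+\delta\sup|K_1|\big)\int M^2 .$$
For small $\delta$ this contradicts Lemma 1. Again $S$ is finite.

**3. The case $\kappa>0$, $q\le2$.** Suppose $S$ accumulates at some point from the right, and translate that point to $0$. We show that $\nu$ has a positive analytic density on some interval $(0,a)$.

In this step, convolutions are taken over $(0,x)$. Put
$$h(x)=(-1)^q\big(G(x)-G(-x)\big)=\frac{\kappa x^{2q-1}}{(2q-1)!}+O(x^{2q+1}).$$
Use the identity $K(x-x')=G(x'-x)+(-1)^qh(x-x')\mathbf 1_{x'<x}$ for $x'>0$. For small $x>0$ it gives
$$y=f_0+(-1)^qh*\nu,$$
where $f_0$ is an exponential polynomial. Now $h*\nu=o(x^{2q-1})$, and zeros of $y$ accumulate at $0$. Hence $f_0=O(x^{2q})$.

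The Laplace transform of $h$ is rational, even, and asymptotic to $\kappa s^{-2q}$. That of $f_0$ is rational and $O(s^{-2q-1})$. Dividing, we find an exponential polynomial $f$ with
$$y=(-1)^q\,h*(\nu-f).$$
If $f\le0$ on a right neighbourhood of $0$, this formula shows that $y$ has no small positive zeros, which is false. By analyticity, $f>0$ on a right neighbourhood of $0$.

Inverting the convolution gives
$$\kappa(\nu-f)=(-1)^qy^{(2q)}+\sum_{j<q}a_jy^{(2j)}+e*y$$
with constants $a_j$ and an exponential polynomial $e$. Multiply by $y$ and integrate over $(0,a)$, where $a\in S$ is small and positive.

All boundary terms vanish. Indeed $y=0$ at both ends, and for $q=2$ also $y'=0$ there. This is where $q\le2$ is needed. Poincaré's inequality now gives
$$0\ge-\kappa\int_0^afy\ge(1-Ca^2)\int_0^a(y^{(q)})^2 .$$
So $y=0$ and $\nu=f\,dx$ on $(0,a)$.

The argument from the left is the same. On each side of every point, therefore, $\nu$ locally either vanishes or has a positive analytic density. Compactness of $[0,L]$ finishes the proof. $\square$

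## 8. Optimal solutions. Chattering case

**Theorem 2.** *Let $\hat K>0$ on $\mathbb R$, $q\ge3$ and $u_1>u_s$. Then $R_s$ has a neighbourhood in which almost every $R^0$ has the following property: for all sufficiently large $T$, every optimal control chatters at the entry to a singular arc.*

*Consequently, a network with $\hat K>0$ has a chattering optimal control for some data if and only if $q\ge3$.*

*Proof.* **1. Limits on the half-line.** Take optimal controls with $T_k\to\infty$ and $R^0_k\to R^0$. By Lemma 4, along a subsequence $\mu_k\to\rho_s\,dx+\eta$ vaguely on $[0,\infty)$. The functions $F_k$ converge locally uniformly. So do the $y_k$, with their derivatives up to order $2q-2$.

Since $\rho_s\int_x^\infty G=we^{Qx}R_s$, the limit satisfies
$$y=we^{Qx}(R^0-R_s)+K*\eta\ge0,\qquad y\,\eta=-(\rho_s-b)\,y\,dx,\tag{11}$$
and $y=0$ on $[C_0,\infty)$.

On any open half-line where $y=0$, (4) gives $B(D)\eta=0$. The polynomial $B$ is even and has no roots on the imaginary axis. Also, $\eta$ has bounded variation on unit intervals, uniformly. So on that half-line the density of $\eta$ belongs to the space $Z$ of decaying solutions of $B(D)f=0$, and $\dim Z=n-q$. In particular, $\eta$ is a finite signed measure.

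**2. Initial states near $R_s$.** If $R^0=R_s$, then (11) gives $I(\eta)=\int y\,d\eta\le0$. Since $\hat K>0$, we get $\eta=0$. Then $y=0$, and (5) shows that $F_k\to\kappa(\rho_s-b)>0$.

Apply Lemma 3 on $[0,C_0+2]$, where the integrals $E$ tend to zero. The sequences were arbitrary, so $R_s$ has a neighbourhood $\mathcal U$ with the following property. For $R^0\in\mathcal U$ and large $T$, every optimal control satisfies
$$0<c\le F\le C\ \text{ on }[0,C_0+2],\qquad y=0\ \text{ on }[1,L-C_0].$$

Let $x_0\in[0,1]$ be the left end of the maximal interval of zeros containing $[1,L-C_0]$. If $x_0>0$, Lemma 5 applies with $\gamma_i=0$ and $f=F$. So, unless the control chatters at the entry,
$$\nu|_{[0,x_0]}=m_0\delta_0+m_1\delta_{x_0},\qquad m_1=0\ \text{ if $q$ is odd}.\tag{12}$$
This form also covers $x_0=0$.

**3. The exceptional states.** Fix $R^0\in\mathcal U$, and suppose (12) holds for some optimal controls with $T_k\to\infty$. Pass to a limit as in step 1. The bound on $F$ prevents new atoms from forming to the right of $x_0$. Hence
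$$\eta=m_0\delta_0+m_1\delta_{x_0}-(\rho_s-b)\mathbf 1_{[0,x_0]}dx+f\mathbf 1_{(x_0,\infty)}dx,\qquad f\in Z,$$
still with $m_1=0$ for odd $q$. By (11), $we^{Qx}(R^0-R_s)=-K*\eta$ near $x=2$.

Take the derivatives of orders $0,\dots,n-1$ at $x=2$. On the left we get a surjective affine map of $R^0$ onto $\mathbb R^n$. On the right we get a smooth function of $(x_0,m_0,m_1,f)$. It has at most $n-q+3\le n-1$ parameters if $q\ge4$, and $n-q+2=n-1$ parameters if $q=3$. Its image is a null set, so the exceptional $R^0$ form a null set.

The final assertion follows by combining this with Theorem 1. $\square$

When $q$ takes its largest possible value, we can treat every initial state.

**Theorem 3.** *Suppose $q=n\ge2$ and $P$ has only real roots. (The roots are real for every acyclic network.) Let $u_1>u_s$. For any $R^0\ge0$ and all sufficiently large $T$, every optimal control equals $u_s$ on an interval $(t_1,t_2)$ and takes only the values $0,u_1$ outside it. The lengths $t_1$ and $T-t_2$ are bounded independently of $T$. Moreover:*

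**3.1.** *If $q=2$, the arcs after $t_2$ are exactly $0,u_1,0$. Those before $t_1$ form a subsequence of $0,u_1,0$. There are at most six switchings.*

**3.2.** *If $q\ge3$, the control chatters at $t_2$, and its switchings have no other accumulation point in $[t_2,T]$.*

**3.3.** *If $q=3$, number the bursts and pauses after $t_2$ in order of approach to $t_2$. The ratio of successive burst lengths, and that of successive pause lengths, both tend to*
$$r=0.3194\ldots,\qquad r+r^{-1}=1+\sqrt6 .$$

*Proof.* **1. The singular arc.** Write $P(s)=\prod(s+\gamma_i)$ with $\gamma_i>0$. By Lemma 2, $B\equiv\kappa=K_0P(0)^2>0$. So $\hat K>0$ and Lemma 4 applies. Equation (8) becomes (9) on all of $(0,L)$, with the constant $f=\kappa(\rho-b)>0$.

Let $[x_-,x_+]$ be the maximal interval of zeros of $y$ containing $[C_0,L-C_0]$. In its interior $\mu=\rho\,dx$, so $u=1/\rho$. By Lemma 5, the control takes only the values $0,u_1$ outside the corresponding time interval $(t_1,t_2)$. The local mass bound in Lemma 4 bounds $t_1$ and $T-t_2$.

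Let $e$ be the convolution of the functions $e^{-\gamma_is}\mathbf 1_{s>0}$. By (4), $(P(D)K)(x)=\kappa e(-x)$, and $\int e=1/P(0)$. Applying $P(D)$ to the identity $y=0$ gives
$$\int_{[x_+,\infty)}e(x'-x)\,\big(\mu(dx')-\rho\,dx'\big)=0,\qquad x_-<x<x_+ .$$
These translates of $e$ span $V$. Therefore
$$\int_{[x_+,\infty)}\varphi\;d(\mu-\rho\,dx)=0\qquad\text{for all }\varphi\in V.\tag{13}$$

It follows that $\psi=\rho\,wQ^{-1}$ on $(t_1,t_2)$. The condition $H_1=0$ then reads $\beta=\rho\,wR$. The condition $y=0$ reads $wR-\psi\mathbf 1=\rho K_0$, that is, $wR=\rho K_0/2$. Hence $\rho=1/u_s$.

**2. The exit.** We test (13) with suitable functions $\varphi$. Recall that a nonzero solution of a constant-coefficient equation of order $k$ with real characteristic roots has at most $k-1$ real zeros, counted with multiplicity. Any $k-1$ zeros can be prescribed.

First suppose $\nu((x_+,L])=0$, which includes the case $x_+=L$. Then $\mu-\rho\,dx$ has strictly negative density on $(x_+,\infty)$. A quadratic factor of $P$ supplies $\varphi\in V$ that vanishes at $x_+$ and is positive to its right. This contradicts (13). So $x_+<L$, and in case (ii) of Lemma 5 there must be an atom at $L$.

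For $q=2$, Theorem 1 excludes case (i) at both ends. Case (ii) then gives 3.1.

For $q\ge3$, suppose (ii) holds at $x_+$. On $[x_+,\infty)$, the measure $\mu-\rho\,dx$ consists of a strictly negative density and possible atoms at $x_+$ and $L$.

- If $q=3$, there is no atom at $x_+$. Choose $\varphi\in V$ with a double zero at $L$.
- If $q\ge4$, use a quartic factor of $P$ to choose $\varphi$ with a simple zero at $x_+$ and a double zero at $L$.

In both cases $\varphi$ vanishes at the atoms and has one sign on $[x_+,\infty)$. This contradicts (13). Hence (i) holds, which proves 3.2.

**3. A model solution for $q=3$.** We recall the self-similar solution of Robbins' problem [5] and verify it. Put
$$A_0=\frac3{2+5r^2+2r^4}=1.185\ldots,\qquad A_1=r^4A_0,$$
$$Y(s)=s^2(1-s)^2\big[(A_0-s)(1-s)+A_1s\big],\qquad 0\le s\le1.$$
Then $Y>0$ on $(0,1)$. Its Taylor coefficients at the two ends are:

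| order | at $0$ | at $1$ |
|---|---|---|
| 2 | $A_0$ | $A_1$ |
| 3 | $A_1-3A_0-1$ | $1+3A_1-A_0$ |
| 4 | $3+3A_0-2A_1$ | $3+3A_1-2A_0$ |
| 5 | $A_1-A_0-3<0$ | $3+A_1-A_0>0$ |

Extend $Y$ by $Y(1+rs)=r^6Y(s)$, and by zero beyond $1/(1-r)$. At $s=1$, the derivatives of orders two and four match by the choice of $A_0,A_1$. Matching in order three is equivalent to
$$(r+1)(r^2+r+1)(r^4-2r^3-3r^2-2r+1)=0,$$
and the last factor vanishes for our $r$. The fifth derivative jumps downwards.

Consequently $\nu_*=720-Y^{(6)}$ is a nonnegative measure on $(0,\infty)$ with $Y\nu_*=0$. It has positive atoms at $1,\ 1+r,\dots$, whose successive masses have ratio $r$.

**4. Convergence to the model.** Let $\xi_k\downarrow x_+$ be the points of $S\cap(x_+,L)$. We have $y''(\xi_k)>0$, since otherwise (10) would hold on $[x_+,\xi_k]$ and force $y=0$ there. Define
$$Y_k(s)=\frac{720\,y(\xi_k-\varepsilon_ks)}{f\,\varepsilon_k^6}$$
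while $\xi_k-\varepsilon_ks\ge x_+$, and extend it by zero. Choose $\varepsilon_k>0$ so that $Y_k''(0)=2A_0$. Then $\varepsilon_k\to0$, and
$$\prod_{i=1}^3(\varepsilon_k^2\gamma_i^2-D^2)Y_k=\nu_k-720,\qquad\nu_k\ge0,\qquad Y_k\nu_k=0 .$$

Consider the nonnegative $H^3$ functions on $[0,\infty)$ with compact support and initial data $(0,0,2A_0)$. By the last display, $Y_k$ minimizes over this class the convex functional
$$\mathcal J_k(z)=\mathcal J(z)+\frac12\sum_{j<3}a_j\varepsilon_k^{6-2j}\int(z^{(j)})^2,\qquad \mathcal J(z)=\int\Big(\tfrac12(z''')^2+720z\Big),$$
with $a_j\ge0$ as in (10). Using $\nu_*\ge0$ and $Y\nu_*=0$ for the first inequality, we obtain
$$\mathcal J(Y)+\tfrac12\|Y_k'''-Y'''\|_2^2\le\mathcal J(Y_k)\le\mathcal J_k(Y_k)\le\mathcal J_k(Y)\to\mathcal J(Y).$$
Thus $Y_k\to Y$ locally in $C^2$, and $\nu_k\to\nu_*$ vaguely on $(0,\infty)$.

On $[0,1+r+r^2/2]$ the zeros of $Y$ are $0$, $1$ and $1+r$, and $Y''>0$ at each. For large $k$, the function $Y_k$ has at most one zero near each of these points and no others in that interval. The convergence of $\nu_k$ forces atoms near $1$ and $1+r$, with convergent masses. Hence
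$$\frac{\xi_{k+1}-\xi_{k+2}}{\xi_k-\xi_{k+1}}\to r,\qquad \frac{\nu\{\xi_{k+2}\}}{\nu\{\xi_{k+1}\}}\to r .$$
This proves 3.3. $\square$

**Examples of every order.** Take a tree of depth $n\ge2$, directed away from the server, with all link rates equal to $1$. Let $\pi_j$ be the total weight at depth $j$, with $\pi_n>0$. Then
$$P(s)=(s+1)^n,\qquad G(x)=e^{-x}\sum_{i<n}\Big(\sum_{j>i}\pi_j\Big)\frac{x^i}{i!}.$$
In particular, $q\ge3$ exactly when $\pi_1=0$ and $\pi_3=2\pi_2$.

The Matérn kernel, whose Fourier transform is proportional to $(1+\omega^2)^{-n}$, is a multiple of
$$e^{-|x|}\sum_{i<n}\frac{(2n-2-i)!}{(n-1-i)!}\,\frac{(2|x|)^i}{i!}.\tag{14}$$
Place one pure relay at depth one. At each depth $j=2,\dots,n$, place
$$2^{j-1}(j-1)\frac{(2n-2-j)!}{(n-j)!}$$
clients, and give all these clients the same weight. These numbers are the successive differences of the coefficients of $|x|^i/i!$ in (14). So $K$ is proportional to (14), $q=n$, and Theorem 3 applies.

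Only the proportions matter. For $n=2$, one relay followed by one sensor suffices. For $n=3$, four clients suffice: a relay, one sensor after it, and two more sensors after that one. The complete binary tree of depth three, with its first level unweighted, has the same kernel.

**Remark.** Minimizers of $I$ among probability measures on an interval govern high minima of Gaussian processes. Their support is finite for very smooth kernels [9], and is the whole interval for the Ornstein–Uhlenbeck kernel (see [10]). Our proofs describe an intermediate case.

Take $b=0$, $g=0$, $T=L$ and $\rho_s=1$. Optimality in $L$ was used only in step 1 of Lemma 4 and to identify $\rho$ in Theorem 3, and neither is needed here. The minimizer is unique because $\hat K>0$, and hence symmetric. So for the kernel (14) with $n\ge3$ and a long enough interval, it consists of a constant density on a central interval and two infinite sequences of atoms converging to that interval's ends.

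## 9. Conclusions

Relays can make the optimal synchronization control chatter. This requires that the nearest weighted client be two hops away and that $G'''(0)=0$. The second condition is an exact relation between rates and weights, but in a tree with equal rates it says only that the weight doubles from depth two to depth three.

Among networks with $\hat K>0$, chattering is possible exactly in orders $q\ge3$, and trees realize every such order. Two questions remain open. We have not classified the networks with $d=2$, $q\ge3$ and $\kappa>0$ whose transform $\hat K$ is not strictly positive. We also do not know whether Theorem 2 extends to almost all initial states far from $R_s$.

## References

1. L. Manita, Controlling of clock synchronization in WSNs: structure of optimal solutions, arXiv:1408.1434.
2. M. I. Zelikin, V. F. Borisov, *Theory of Chattering Control*, Birkhäuser, 1994.
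3. J. P. McDanell, W. F. Powers, Necessary conditions for joining optimal singular and nonsingular subarcs, *SIAM J. Control* 9 (1971).
4. R. M. Lewis, Definitions of order and junction conditions in singular optimal control problems, *SIAM J. Control Optim.* 18 (1980).
5. H. Robbins, Junction phenomena for optimal control with state-variable inequality constraints of third order, *J. Optim. Theory Appl.* 31 (1980).
6. R. D. Yates, The age of information in networks: moments, distributions, and sampling, arXiv:1806.03487.
7. F. Bernis, Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$, *Comm. Partial Differential Equations* 9 (1984).
8. J. A. Carrillo, A. Figalli, F. S. Patacchini, Geometry of minimizers for the interaction energy with mildly repulsive potentials, arXiv:1607.08660.
9. A. Chakrabarty, G. Samorodnitsky, Asymptotic behaviour of high Gaussian minima, arXiv:1605.03064.
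10. Z. Wu, A. Chakrabarty, G. Samorodnitsky, High minima of non-smooth Gaussian processes, arXiv:1902.10894.
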